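# A SHORT PROOF OF THE MEGIDDO-SHUB THEOREM ON LONG INTERIOR TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

Megiddo and Shub showed that every "proper" interior point algorithm, and in particular the linear rescaling algorithm, has continuous trajectories passing arbitrarily close to all the vertices of the Klee-Minty cube. This paper gives a short, self-contained proof. For the linear rescaling algorithm the argument is a direct one. A trajectory is a level set of $n-1$ explicit functions, and the resulting equations are solved near each vertex, one coordinate at a time. No boundary extension, convergence theorem or passage to a limit is needed, and an explicit starting point is obtained. For general proper algorithms the original reflection argument is kept, in condensed form and under the original conventions: orbits are unique, and the floor of the cube carries the problem of one dimension less. It is also verified in a few lines that the linear rescaling algorithm is proper.

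**1. Introduction.** Klee and Minty [KM] constructed a deformed cube on which the simplex method can visit all $2^n$ vertices. Megiddo and Shub [MS, Theorem 3.3 and Proposition 3.5] proved that continuous interior trajectories can imitate this behavior. They did so for a class of algorithms, called proper, which includes the linear rescaling (affine scaling) algorithm of Dikin [Di]. We reprove their result. Like that result, ours concerns solution curves of vector fields and not discrete iterates.

We consider problems of the form

$$\begin{aligned}&\text{Maximize} && c^Tx\\ &\text{subject to} && Ax\geqslant b,\end{aligned}$$

where $A\in R^{m\times n}$ has rank $n$ and the interior $\{x: Ax>b\}$ of the feasible polyhedron $P$ is nonempty. The slacks are $s_i(x)=A_ix-b_i$, and $S=\mathrm{Diag}(s_1,\dots,s_m)$. An *orbit* of a vector field is the point set of a maximal solution curve. An orbit *passes within $\epsilon$* of $v$ if one of its points is at distance less than $\epsilon$ from $v$ in the maximum norm.

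1.1. *The Klee-Minty cube.* Fix $\nu$ with $0<\nu<\frac12$ and put $x_0=1$. The problem is

$$(KM_n)\qquad\begin{aligned}&\text{Maximize} && x_n\\ &\text{subject to} && l_j=x_j-\nu x_{j-1}\geqslant0,\\ & && u_j=1-x_j-\nu x_{j-1}\geqslant 0\qquad(j=1,\dots,n).\end{aligned}$$

The first $j$ pairs of inequalities force $0<x_j<1$. Hence $l_j+u_j=1-2\nu x_{j-1}\geqslant1-2\nu$. A vertex is specified by choosing, for each $j$, one of the equations $l_j=0$ and $u_j=0$. The facet $l_n=0$ is the *floor*, where $x_n<\frac12$. The facet $u_n=0$ is the *ceiling*, where $x_n>\frac12$. The unique optimal vertex lies on the ceiling.

1.2. *The linear rescaling algorithm.* With the slacks as the variables of a standard form problem, the feasible directions are the vectors $Av$. The algorithm divides each slack by its current value and projects the objective vector on the rescaled feasible directions. This amounts to maximizing $c^Tv-\frac12\|S^{-1}Av\|_2^2$. Its vector field in the interior is therefore

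$$V=(A^TS^{-2}A)^{-1}c=(\nabla^2f)^{-1}c,\qquad\text{where}\quad f(x)=-\sum_{i=1}^m\ln s_i(x).$$

The Newton barrier method with a fixed parameter $\mu>0$ has the field $V_\mu=(\nabla^2f)^{-1}(c-\mu\nabla f)$.

1.3. *Earlier work.* The proof in [MS] for the linear rescaling algorithm has three parts. The field is extended to the boundary. Convergence is derived from an analysis near the vertices, in polar coordinates. Finally, an induction on the dimension combines continuity with a reflection of the cube. We are not aware of a later simplification.

Our starting point is the known fact that $\nabla f$ maps linear rescaling trajectories to straight lines. It is due to Bayer and Lagarias [BL]; see also Adler and Monteiro [AM], and Anstreicher [An] for the Newton barrier flow. Two other lines of work are close to ours. Deza, Nematollahi, Peyghami and Terlaky [DNPT], and Nematollahi and Terlaky [NT], bend the central path toward all the vertices by repeating redundant inequalities. The constants $a_j$ below play a role analogous to their multiplicities. Gärtner, Helbling, Ota and Takahashi [GHOT] exhibit a line of objective vectors along which every vertex of the cube becomes optimal. Their result could be combined with [BL] and a barrier estimate to give another proof for the linear rescaling algorithm. The construction below is shorter, since it never has to show that a vertex is optimal for anything.

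In §2 we prove the theorem for the linear rescaling algorithm, using none of the three parts of the original proof. The coordinate-by-coordinate construction given there is the main contribution of this paper. In §3 we prove the theorem for all proper algorithms. The idea of that section belongs to Megiddo and Shub, and we claim for it only a shorter execution, not a new mechanism. In Appendix A we show that the linear rescaling algorithm is proper. No result of [MS] is assumed.

**2. Long trajectories of the linear rescaling algorithm.** We first recall how the orbits are found.

LEMMA 2.1 [BL]. *If $P$ is bounded, then $\nabla f$ is a diffeomorphism from the interior of $P$ onto $R^n$, and the solution curves of $V$ are given by*

$$\nabla f(x(t))=a+tc\qquad(t\in R),$$

*where $a\in R^n$ is arbitrary.*

PROOF. For every $a$, the function $f(x)-a^Tx$ is strictly convex and tends to infinity at the boundary, so it has exactly one critical point. Thus $\nabla f$ is a bijection. It is a diffeomorphism because $\nabla^2f$ is positive definite. The equation $\dot x=V(x)$ says that $\frac{d}{dt}\nabla f(x)=c$. ∎

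In $(KM_n)$ we have $c=(0,\dots,0,1)^T$. So an interior orbit is the *entire* set of interior points at which $\partial f/\partial x_1,\dots,\partial f/\partial x_{n-1}$ take prescribed values $a_1,\dots,a_{n-1}$. Put

$$d_j=\frac1{u_j}-\frac1{l_j},\qquad r_j=\frac1{u_j}+\frac1{l_j}.$$

These depend only on $x_{j-1}$ and $x_j$, and $|d_j|<r_j$. Differentiating $f=-\sum_j(\ln l_j+\ln u_j)$, we find that the equations of the orbit are

$$d_j+\nu r_{j+1}=a_j\qquad(j=1,\dots,n-1).\tag{1}$$

Given $x_1,\dots,x_j$, the $j$th equation prescribes $r_{j+1}$. A large value of $r_{j+1}$ can be realized near either end of the range of $x_{j+1}$. These binary choices produce the $2^n$ vertices.

THEOREM 2.2. *Let $K\geqslant4/(1-2\nu)$, and let $a\in R^n$ satisfy $a_1\geqslant2K$ and $a_{j+1}\geqslant3a_j/\nu$ for $1\leqslant j<n$. Then the linear rescaling orbit* (1) *of $(KM_n)$ passes within $4/K$ of every vertex.*

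PROOF. Fix a vertex $v$. We choose $x_1,\dots,x_n$ in turn, so that (1) holds and

$$K\leqslant r_j\leqslant a_j/2.\tag{2}$$

Once $x_{j-1}$ is chosen, $x_j$ ranges over the interval on which $l_j,u_j>0$. At the midpoint $r_j=4/(l_j+u_j)\leqslant K$, and at both ends $r_j$ tends to infinity. So $r_j$ can be given any value of at least $K$, in either half of the interval. We always use the half in which the smaller of $l_j,u_j$ is the one that vanishes at $v$. This slack is then at most $2/r_j\leqslant2/K$.

Start with $r_1=K$. If (2) holds for some $j<n$, then $|d_j|\leqslant a_j/2$. The value $r_{j+1}=(a_j-d_j)/\nu$ required by (1) therefore satisfies

$$K\leqslant\frac{a_j}{2\nu}\leqslant r_{j+1}\leqslant\frac{3a_j}{2\nu}\leqslant\frac{a_{j+1}}2.$$

Hence $x_{j+1}$ can be chosen, and (2) persists.

The resulting interior point $x$ satisfies (1), so it lies on the orbit. The bound on the slacks gives $|x_j-v_j|\leqslant\nu|x_{j-1}-v_{j-1}|+2/K$. Since $x_0=v_0=1$ and $\nu<\frac12$, it follows that $|x_j-v_j|<4/K$ for every $j$. ∎

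As $K$ can be arbitrarily large, this proves the Megiddo-Shub theorem for the linear rescaling algorithm. The proof also supplies a starting point, which the original argument does not.

COROLLARY 2.3. *If $0<\delta\leqslant\nu(1-2\nu)/16$, then the linear rescaling orbit of $(KM_n)$ through the point defined by $x_j=\nu x_{j-1}+\delta^j$ $(j=1,\dots,n)$ passes within $\delta$ of every vertex.*

PROOF. At this point $l_j=\delta^j$ and, inductively, $u_j\geqslant1-2\nu-\delta\geqslant2\delta$. For $j<n$, the constant in (1) is

$$a_j=\nu\delta^{-j-1}-\delta^{-j}+\frac1{u_j}+\frac{\nu}{u_{j+1}},$$

which lies between $\frac12\nu\delta^{-j-1}$ and $\nu\delta^{-j-1}$. So $a_1\geqslant8/\delta$, and consecutive constants have ratio at least $1/(2\delta)\geqslant3/\nu$. The number $a_n$ does not occur in (1) and may be taken as large as needed. Apply Theorem 2.2 with $K=4/\delta$. ∎

The corresponding statement for the barrier method [MS, Proposition 3.6] follows at once.

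COROLLARY 2.4. *Given $n$ and $\epsilon>0$, for all sufficiently small $\mu>0$ the field $V_\mu$ of $(KM_n)$ has an orbit that passes within $\epsilon$ of every vertex.*

PROOF. Take $a$ as in Theorem 2.2, with $4/K\leqslant\epsilon$. The equation $\dot x=V_\mu(x)$ reads $\frac d{dt}\nabla f=c-\mu\nabla f$, so it has the solution

$$\nabla f(x_\mu(t))=e^{-\mu t}a+\mu^{-1}(1-e^{-\mu t})c\qquad(t\in R).$$

For fixed $t$, the right-hand side tends to $a+tc$ as $\mu\to0$. Thus $x_\mu(t)$ tends to the point $x(t)$ of Lemma 2.1. Apply this at $2^n$ times $t$, one for each vertex, at which $x(t)$ is within $\epsilon$ of that vertex. ∎

**3. Long trajectories of proper algorithms.** In this section an algorithm is a rule that assigns to each nondegenerate problem a vector field $V$ on its closed feasible polyhedron. The following conditions are those of [MS].

1. *Reversibility.* Replacing $c$ by $-c$ reverses the direction of $V$ at every point.
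2. *Independence of the representation.* The order of the inequalities and a constant term in the objective function are immaterial. If an invertible map $x\mapsto Mx+q$, with $M$ diagonal, permutes the inequalities and preserves the direction of $c$ up to sign, then it carries $V$ to the field of the transformed problem.
3. *Continuity.* $V$ is continuous on the closed polyhedron.
4. *Invariance of faces.* $V$ is tangent to each face and agrees there with the field of the problem restricted to that face.
5. *Convergence.* If a bounded face contains the unique optimal vertex, then every solution starting in its relative interior tends to that vertex.

These conditions come with two conventions, which are used without comment in [MS] and which we make explicit.

(a) The field defines orbits: through each point of the cube there is exactly one solution curve, defined for all time. By Condition 4, each face is then a union of orbits, and so is the interior.

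(b) For $n>1$, the problem restricted to the floor of $(KM_n)$ is identified with $(KM_{n-1})$ through the isometry $(x_1,\dots,x_{n-1})\mapsto(x_1,\dots,x_{n-1},\nu x_{n-1})$. In particular, the interior orbits of $(KM_{n-1})$ are carried to orbits in the floor.

The identification in (b) disregards a positive factor in the objective function and the redundant inequality $2\nu x_{n-1}\leqslant1$. Appendix A checks that this is legitimate for the linear rescaling algorithm.

DEFINITION 3.1. An algorithm is *proper* if it satisfies Conditions 1–5, understood with conventions (a) and (b).

For such an algorithm, the position at any fixed time depends continuously on the starting point. Indeed, solution curves in the cube have a common Lipschitz constant. If their starting points converge, then by the Arzelà-Ascoli theorem every subsequence has a further subsequence converging on bounded time intervals. The limit is a solution, and by (a) it is the one through the limiting starting point.

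THEOREM 3.2. *For every proper algorithm, every $n\geqslant1$ and every $\epsilon>0$, some interior orbit of $(KM_n)$ passes within $\epsilon$ of every vertex.*

PROOF. The reflection $x_n\mapsto1-x_n$ exchanges $l_n$ with $u_n$ and reverses the objective function. By Condition 2, it carries $V$ to the field of the opposite objective. In the interior, $V$ has no zeros by Condition 5, so by Conditions 1 and 3 the reflected field is a continuous negative multiple of $V$ and has the same orbits. The reflection thus permutes the interior orbits. Consequently, an interior orbit that meets the mirror $x_n=\frac12$ is its own image.

Let $W$ be the set of points whose orbit passes within $\epsilon$ of every vertex of the floor. By continuous dependence, $W$ is open in the cube. It contains a point of the floor: for $n=1$ the floor is a single vertex, and for $n>1$ we use (b) and induction on $n$. Hence $W$ contains an interior point with $x_n<\frac12$. The orbit of this point tends to the optimal vertex, where $x_n>\frac12$, so it meets the mirror. Being its own image, it also passes within $\epsilon$ of every vertex of the ceiling. ∎

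**Appendix A. The linear rescaling algorithm is proper.** Neither Theorem 2.2 nor Theorem 3.2 depends on this appendix. We include it so that the remaining assertion of the Megiddo-Shub result is covered. Nondegeneracy means here that the rows of $A$ that are tight at any feasible point are linearly independent. The problem restricted to a face retains all the inequalities that are not identically tight on it.

The linear system below appears in [MS, Appendix D]. The convergence argument is the usual duality gap estimate for barrier methods; compare [AM].

PROPOSITION A.1. *On nondegenerate problems the linear rescaling field extends smoothly to the closed polyhedron, and the algorithm so obtained is proper.*

PROOF. At an interior point, $V(x)$ is the $v$-part of the solution of the square system

$$Av=S^2y,\qquad A^Ty=c.\tag{3}$$

This system is nonsingular at every feasible point. For if $c=0$, then $y^TS^2y=y^TAv=0$, so $y$ is supported on the tight rows. These rows are independent, so $y=0$. Then $Av=0$, and $v=0$. Thus $V$ is a rational function without poles on $P$, which gives Condition 3.

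Condition 1 holds because (3) is linear in $c$. Condition 2 holds because permuting the rows only permutes $y$, while the change of variables $x\mapsto Mx+q$ leaves $S$ and $y$ unchanged and replaces $v$ by $Mv$.

If $s_i=0$, then $A_iv=0$ by (3), so $V$ is tangent to each face. Let the columns of $Z$ form a basis for the directions of a face, and let $N$ index the rows that are not identically tight on it. Writing $v=Zw$ and multiplying the second equation of (3) by $Z^T$, we get

$$(A_NZ)w=S_N^2y_N,\qquad(A_NZ)^Ty_N=Z^Tc.$$

This is (3) for the restricted problem, which gives Condition 4. A smooth field on the cube that is tangent to all its faces satisfies (a).

For Condition 5 we may assume, by Condition 4, that the bounded face is $P$ itself. Let $z$ be the optimal vertex. By Lemma 2.1, along a solution curve $x=x(t)$,

$$(a+tc)^T(z-x)=\nabla f(x)^T(z-x)=\sum_{i=1}^m\left(1-\frac{s_i(z)}{s_i(x)}\right)\leqslant m.$$

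Since $P$ is bounded, $0\leqslant c^T(z-x(t))=O(1/t)$. Compactness and the uniqueness of the optimum give $x(t)\to z$.

It remains to check (b). On the floor, the objective function is $\nu x_{n-1}$, and the barrier is that of $(KM_{n-1})$ plus the term $-\ln(1-2\nu x_{n-1})$. By Lemma 2.1, the interior orbits of both problems are the level sets of the first $n-2$ partial derivatives of their barriers. The extra term does not affect these derivatives. ∎
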